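\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\Pn}{\mathbb{P}_{n'}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\tF}{\widetilde F}
\newcommand{\tH}{\widetilde H}
\newcommand{\tP}{\widetilde P}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title[No-Arbitrage Sets with Many Assets]{Inference on the No-Arbitrage Hansen-Jagannathan Set with Many Assets: Minimax Rates and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

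\begin{abstract}
We study inference on the Hansen-Jagannathan (HJ) set of means and standard deviations of \emph{nonnegative} stochastic discount factors, from $n$ observations on $N$ assets. Returns are sub-Gaussian, with an arbitrary covariance matrix and no parametric form. Up to logarithms, the minimax rate for the frontier of this set is $n^{-1/2}+(N/n)^{3/2}$. It becomes $n^{-1/2}+(N/n)^{7/4}$ if the frontier payoffs have densities that are bounded near zero. Confidence regions with exact asymptotic coverage and root-$n$ accuracy exist up to $N\approx n^{2/3}$ in the first case and $N\approx n^{5/7}$ in the second, and not beyond. Polynomial-time procedures reach $N\approx n^{1/2}$ and $N\approx n^{2/3}$. They can go no further unless worst-case lattice problems have efficient quantum algorithms. Thus there is a range of market sizes in which root-$n$ inference is statistically possible and, under a standard cryptographic hypothesis, computationally infeasible, even though the sample bound is a convex program. The optimal estimator fits a surrogate market to the data and then runs gradient ascent on a portfolio that is never observed.\\[8pt]
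\noindent\textbf{Keywords}: Hansen-Jagannathan bound, No arbitrage, Confidence set, Many assets, Minimax rate, Computational lower bound\\
\noindent\textbf{JEL classification}: C14, C55, G12
\end{abstract}

\maketitle

\section{Introduction}

The object of this paper is the set
\begin{equation}\label{set}
\Theta_0=\{(\mu,\sigma)\in\mI\times\RR_+:\ V(\mu)-\mu^2-\sigma^2\le0\}.
\end{equation}
Here $\mI=[\underline\mu,\bar\mu]$ with $0<\underline\mu<\bar\mu$, and $V(\mu)$ is the least second moment of a stochastic discount factor (SDF) that has mean $\mu$ and prices $N$ given assets. \cite{HJ} gave two versions of this set. They look alike, but we show that they pose very different inference problems when $N$ is large.

Let $R\in\RR^N$ be the vector of gross returns. Put $X=(1,R')'$, $d=N+1$, $G=\Ep[XX']$ and $q=q(\mu)=(\mu,1_N')'$. An SDF $M$ has mean $\mu$ and prices the assets when $\Ep[MX]=q$.

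\subsubsection*{Example 1: The Unrestricted Bound}
If $M$ may take either sign, its least second moment is $q'G^{-1}q$. The frontier is then a smooth function of three parameters, and \cite{CKM} use this structure to build confidence regions for fixed $N$. With many assets the task is to estimate quadratic forms in $G^{-1}$. \cite{CK} do this at the root-$n$ rate, in polynomial time, whenever $N\log^2n=o(n)$. \cite{BHOP} and \cite{HLP} treat $N$ proportional to $n$ under further distributional restrictions.

\subsubsection*{Example 2: The No-Arbitrage Bound}
An SDF that is sometimes negative assigns a negative price to some nonnegative payoff. Excluding such SDFs gives the sharper bound
\begin{equation}\label{dual}
\begin{split}
V(\mu)&=\min\{\Ep M^2:\ M\ge0,\ \Ep[MX]=q\}=\max_{w\in\RR^d}\Psi(w),\\
\Psi(w)&=2q'w-\Ep(w'X)_+^2.
\end{split}
\end{equation}
The two programs agree whenever the maximum is attained, say at $w_\mu$. Indeed, any feasible $M$ satisfies $2q'w\le2\Ep[M(w'X)_+]\le \Ep M^2+\Ep(w'X)_+^2$. The first-order condition shows that $M_\mu=(w_\mu'X)_+$ is feasible, and it gives equality. From now on $V$ and $\Theta_0$ refer to this version.

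The frontier SDF is now an option on a portfolio, and its value is not determined by the first two moments of returns. \cite{HHL} derived the limit law of the sample bound for fixed $N$. \cite{KR} studied the bound in finite samples, mainly under normality. We know of no result on how many assets can be accommodated without a parametric model.

\subsection{Overview}
We adopt the goal set by \cite{CKM}, which is a region $\mR$ with
\begin{equation}\label{goal}
\Pp\{\Theta_0\subseteq\mR\}\to1-\alpha,\qquad d_H(\Theta_0,\mR)=O_p(n^{-1/2}),
\end{equation}
where $d_H$ denotes Hausdorff distance. We determine the growth rates of $N$ for which (\ref{goal}) can be achieved.

The answer depends on an exponent $\beta\in[0,1]$ such that $\Pp(|w_\mu'X|\le t)\le Kt^\beta$. The value $\beta=0$ imposes nothing, and $\beta=1$ holds if $w_\mu'X$ has a density that is bounded near zero. The best error for the frontier is $n^{-1/2}$ plus the term in the second column below. The other columns give the critical number of assets.
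\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|ccc}
 &\text{error}&\text{critical }N&\beta=0&\beta=1\\\hline
\text{all procedures}&(N/n)^{3/2+\beta/4}&n^{(4+\beta)/(6+\beta)}&n^{2/3}&n^{5/7}\\
\text{polynomial time}&(N/n)^{1+\beta/2}&n^{(1+\beta)/(2+\beta)}&n^{1/2}&n^{2/3}
\end{array}
\]
The first row is unconditional and sharp up to logarithms. The second row is attained unconditionally. It is sharp up to a factor $n^{o(1)}$ if the continuous learning with errors problem of \cite{BRST} is hard.

The second row is what the theory of smooth functionals would suggest. The criterion $\Psi$ admits, in effect, an expansion of order $2+\beta$. For general functionals of that smoothness, the minimax rate in $N$-dimensional Gaussian shift models is $n^{-1/2}+(N/n)^{1+\beta/2}$; see \cite{INK} and \cite{KZ}. A standard second-order correction, of the kind developed by \cite{RLTV}, reaches this rate here.

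Our main finding is that the data allow a polynomially better rate. The reason is that $\Psi$ averages functions of one linear index over a sub-Gaussian law. After slight smoothing, its higher derivatives therefore have small Frobenius norms. The empirical law lacks this property, so we replace it by a fitted law that has it, in the spirit of minimum distance estimation \citep{Yat}. We then estimate analytic approximations without bias, as \cite{LNS} and \cite{CL} do for explicit nonsmooth functionals. Our functional is a maximum, and the maximizer cannot be estimated accurately enough. The main new device addresses this difficulty. We represent each iterate of gradient ascent as a known affine function of an unknown vector, and update the coefficients.

Our lower bounds hide a non-Gaussian direction among Gaussian ones, as in \cite{DKS}. \cite{DKR} and \cite{Tie} used lattice problems to prove hardness of nonconvex learning tasks. In our setting the optimization is convex and easy, and the hard task is to remove the bias of its value.

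Section 2 describes the procedures and states the results. Section 3 concludes, and the Appendix contains all proofs.

\section{Estimation and Inference Results}

\subsection{Basic Constructions}
We observe $n$ independent copies of $X\sim P$, with $G$ nonsingular. Fix $K\ge1$ and $\beta\in[0,1]$, and let $\mP$ be the class of laws that obey the following condition.\\

\textsc{Condition A.} \textit{For all $w\ne0$, $\mu\in\mI$ and $t>0$:
\begin{itemize}
\item[(A.1)] $\Ep\exp\{(w'X)^2/(Kw'Gw)\}\le2$.
\item[(A.2)] The maximum in (\ref{dual}) is attained, $V(\mu)\le K$, $\Var(M_\mu^2)\ge1/K$, and
$\Ep[XX'1\{M_\mu\ge1/K\}]\succeq G/K$.
\item[(A.3)] $\Pp(|w_\mu'X|\le t)\le Kt^\beta$.
\end{itemize}}

Condition A.1 makes portfolio payoffs sub-Gaussian on their own scale. Condition A.2 gives identification and a nondegenerate limit law. Its last part says that no payoff is concentrated on the states where the frontier SDF is nearly zero. Condition A.3 limits the mass near the strike of the option. None of the conditions changes when assets are repackaged, and none restricts the spectrum of $G$.

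Let $L=\log n$ and $m=\lfloor n/L^4\rfloor$. A \emph{block} is a set of $2m$ observations not used before. Each sample average $\Pm$ that we introduce is taken over $m$ observations of a new block. We use $O(L^2)$ blocks, the same ones for every $\mu$. The remaining $n'=n-O(n/L^2)$ observations have empirical law $\Pn$.

We define a \emph{quadratic estimator} $\widehat V_Q$, for which $\bar d=d$, and a \emph{surrogate estimator} $\widehat V_S$, for which $\bar d=\max(d,\sqrt n)$. The tuning constants are
\begin{equation}\label{tuning}
r=L^4\sqrt{\bar d/n},\qquad b^2=r^{3-\beta/2},\qquad \varepsilon=Lr^{3+\beta/2},\qquad c_0=1/(8K),
\end{equation}
and we let $\mB=\{h\in\RR^d:\|h\|\le20r/c_0\}$. If any step below is undefined, the estimate is set to zero. Fix $\mu\in\mI$.

\medskip\noindent\textsc{Step 1.} (\textit{Pilot.})
Multiply $X$ and $q$ by $(\Pm XX')^{-1/2}$. This leaves $V$ unchanged, and we keep the same notation in the new coordinates. Let $w_0$ maximize $2q'w-\Pm(w'X)_+^2$, and put $U=w_0'X$. Holding $w_0$ fixed, we have the identity
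\begin{equation}\label{expand}
\Psi(w_0+h)=\Psi(w_0)+2h'\theta-h'Hh-\Ep\kappa_h,
\end{equation}
where $\theta=q-\Ep[XU_+]$ is the vector of pricing errors, $H=\Ep[XX'1\{U>0\}]$, and
\[
\kappa_h=(U+h'X)^2\big(1\{U+h'X>0\}-1\{U>0\}\big).
\]
Let $\widehat\theta_1,\widehat\theta_2,\dots$ and $\widehat H,\widehat H_1$ be sample analogs of $\theta$ and $H$, each from its own block. Both estimators have the form
\begin{equation}\label{form}
2q'w_0-\Pn U_+^2+\operatorname{median}\big(\widehat Q_1,\dots,\widehat Q_{\lceil40L\rceil}\big).
\end{equation}
The $\widehat Q_j$ are copies of an estimate $\widehat Q$ of $V(\mu)-\Psi(w_0)$. They share $w_0$, $\widehat H$ and the output of Step 2, and otherwise use separate blocks. For $\widehat V_Q$ we take $\widehat Q=\widehat\theta_1'\widehat H^{-1}\widehat\theta_2$, so $\widehat V_Q$ is computable in polynomial time. The remaining steps define $\widehat Q$ for $\widehat V_S$.

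\medskip\noindent\textsc{Step 2.} (\textit{Surrogate market.})
Let $\xi$ have density $f(x)\propto(\sin(x/8)/x)^8$, and put $\ell(u)=\Ep(u+b\xi)_+^2$. The density $f$ is even, has six finite moments, and has characteristic function supported in $[-1,1]$. Fourier inversion bounds $f$ and all its derivatives by one. Since $\ell''(u)=2\Pp(u+b\xi>0)$, we get
\begin{equation}\label{ell}
1\{u>0\}\le\ell''(u)\le2,\qquad|\ell^{(j)}(u)|\le2b^{2-j}\quad(j\ge2).
\end{equation}
For a law $\tP$ on $\RR^d$, with expectation $\widetilde\Ep$, define
\[
F_{\tP}(h)=\widetilde\Ep[\ell(U+h'X)-\ell(U)-2U_+h'X].
\]
Enumerate the pairs $(\tP,\tH)$ in which $\tP$ has finitely many rational atoms with rational weights and $\tH$ is a rational symmetric matrix. Take the first pair for which $\tF=F_{\tP}$ satisfies, for all unit vectors $u$ and all $h\in\mB$,
\begin{equation}\label{fit}
\begin{gathered}
\widetilde\Ep\exp\{(u'X)^2/(2K)\}\le3,\qquad c_0I\preceq\nabla^2\tF(h)\preceq5I,\qquad\|\nabla\tF(0)\|\le r,\\
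\|\tH-\widehat H\|\le r,\qquad|\tF(h)-h'\tH h-\Pm\kappa_h|\le\varepsilon.
\end{gathered}
\end{equation}

\medskip\noindent\textsc{Step 3.} (\textit{Evaluating a function at an unobserved point.})
Let $h=A\theta+a$, where the matrix $A$ and the vector $a$ are known. Draw $\nu\sim\mathrm{Poisson}(m)$ and take $\nu$ observations from a new block. The vectors $Y_i=A\{q-X_i(w_0'X_i)_+\}+a$ are observable and have mean $h$. For a smooth function $\phi$ on $\RR^d$, set
\begin{equation}\label{transform}
\mU\phi=\sum_{j=0}^{\nu}\frac1{j!\,m^j}\sum_{i_1,\dots,i_j\text{ distinct}}D^j\phi(0)[Y_{i_1},\dots,Y_{i_j}],\qquad y=\frac1m\sum_{i=1}^\nu Y_i.
\end{equation}
These estimate $\phi(h)$ and $h$. We apply $\mU$ entrywise to vectors and matrices.

\medskip\noindent\textsc{Step 4.} (\textit{Ascent.})
Start from $A_0=0$ and $a_0=0$. Given $(A_t,a_t)$, use Step 3 on one block to compute $y$ and $\widehat g=\mU\nabla\tF$. On another block compute $\mU\nabla^2\tF$, and clip its eigenvalues to $[c_0,5]$ to obtain $\widehat J$. Then put
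\[
A_{t+1}=A_t+\tfrac15(2I-\widehat JA_t),\qquad a_{t+1}=a_t-\tfrac15\{\widehat g+\widehat J(a_t-y)\}.
\]
The unobserved points $h_t=A_t\theta+a_t$ satisfy
\begin{equation}\label{ascent}
h_{t+1}=h_t+\tfrac15\{2\theta-\widehat g-\widehat J(h_t-y)\}.
\end{equation}
This is an inexact gradient step for $2h'\theta-\tF(h)$. The last term cancels the leading sampling noise in $\widehat g$. Stop at $T=\lceil5L/c_0\rceil$.

\medskip\noindent\textsc{Step 5.} (\textit{Value.})
With $y_j=A_T\widehat\theta_j+a_T$, and with $\mU$ based on $(A_T,a_T)$, set
\[
\widehat Q=2y_1'\widehat\theta_3-\mU\tF-y_1'(\widehat H_1-\tH)y_2.
\]

\begin{remark}[Why a Surrogate is Needed]
The variance of (\ref{transform}) is governed by the moments $\widetilde\Ep|X'X^*|^j$, where $X$ and $X^*$ are independent draws from $\tP$. For a sub-Gaussian law they are of order $d^{j/2}$. For an empirical law they are at least of order $d^j/m$, because the two draws coincide with probability $1/m$. Step 2 removes this diagonal while retaining what the sample says about every direction $h$. It requires an exhaustive search. Theorem \ref{thm:comp} below indicates that no fast method achieves the same accuracy. \qed
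\end{remark}

\subsection{A Basic Expansion for the Estimated Frontier}
Constants $c$ and $C$ depend only on $K$, $\beta$ and $\mI$, and may change from line to line.

\begin{theorem}\label{thm:upper}\textbf{(Expansions of the Two Estimators).}
Let $n$ be large, $N\le n/L^{17}$, $P\in\mP$ and $\mu\in\mI$. With probability at least $1-Cn^{-10}$,
\begin{align*}
|\widehat V_S(\mu)-V(\mu)+(\Pn-P)M_\mu^2|&\le C\{L^{15}(N/n)^{3/2+\beta/4}+L^{-2}n^{-1/2}\},\\
|\widehat V_Q(\mu)-V(\mu)+(\Pn-P)M_\mu^2|&\le C\{L^{15}(N/n)^{1+\beta/2}+L^{-2}n^{-1/2}\}.
\end{align*}
\end{theorem}

The linear term is the one that the sample bound has for fixed $N$. So the corrections cost nothing in variance when the remainders are negligible. For $N>n/L^{17}$, a constant estimator already attains the stated rates up to logarithms.

\subsection{Validity and Convergence Rates of the Confidence Regions}
We use the studentized, one-sided construction of \cite{CKM}, which builds on \cite{CHT}. Let $\mu_1,\dots,\mu_n$ be an equally spaced grid on $\mI$ that includes the endpoints, and let $w_{0j}$ be the pilot at $\mu_j$. Under $\Pn$, compute the standard deviations $\widehat s_j$ and the correlation matrix of the variables $(w_{0j}'X)_+^2$. Let $\widehat c$ be the $(1-\alpha)$-quantile of the maximum of a centered Gaussian vector with that correlation matrix and unit variances. With $j=j(\mu)$ indexing the grid point nearest to $\mu$, define
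\[
\mR=\big\{(\mu,\sigma)\in\mI\times\RR_+:\ \mu^2+\sigma^2\ge\widehat V(\mu_j)-\widehat c\,\widehat s_j/\sqrt{n'}\big\}.
\]
Write $\mR_S$ and $\mR_Q$ for the regions based on the two estimators, and put
\[
\gamma_S=\frac{4+\beta}{6+\beta},\qquad\gamma_Q=\frac{1+\beta}{2+\beta}.
\]

\begin{theorem}\label{thm:region}\textbf{(Exact Coverage at the Root-$n$ Rate).}
Fix $\alpha\in(0,1)$ and let $N\le\lceil n^\gamma\rceil$. If $\gamma<\gamma_S$, then $\mR_S$ satisfies (\ref{goal}) uniformly over $\mP$. If $\gamma<\gamma_Q$, then so does $\mR_Q$.
\end{theorem}

\subsection{A Lower Bound for All Procedures}
For the rest of this section, fix $\mu_0\in\mI$ and suppose that $K$ exceeds a sufficiently large constant depending on $\mI$.

\begin{theorem}\label{thm:lower}\textbf{(Minimax Lower Bound).}
For all large $n$, all $1\le N\le n$, and every estimator $\widehat V$, possibly randomized,
\[
\sup_{P\in\mP}\Pp\Big\{|\widehat V-V(\mu_0)|\ge c\big(n^{-1/2}+L^{-6}(N/n)^{3/2+\beta/4}\big)\Big\}\ge\frac14.
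\]
\end{theorem}

In particular, when $N$ is any fixed fraction of $n$, no estimator has better than logarithmic accuracy.

The exponent has a simple explanation. Ignore logarithms and let $\tau=\sqrt{N/n}$. A portfolio with Sharpe ratio $\tau$ cannot be located from the data, yet the frontier SDF holds it with weight $\tau$. Its exact distribution matters on the states within $\tau$ of the strike, which can have probability $\tau^\beta$. Perturbing its density on those states by a relative amount $\rho$ moves $V$ by $\rho\tau^{2+\beta}$. A search over all directions detects the perturbation only if $n\tau^\beta\rho^2\gtrsim N$. The largest undetectable effect is therefore $\tau^{3+\beta/2}$.

\subsection{A Lower Bound for Polynomial-Time Procedures}
If the search over directions cannot be carried out, even a constant $\rho$ goes undetected. We deduce this from the following hypothesis.\\

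\textsc{Hypothesis L.} \textit{Consider independent copies of $(\zeta,\chi)$, where $\zeta\sim\mathcal N(0,I_k)$ and $\chi\in\RR/2\pi\mathbb Z$. In the null case, $\chi$ is uniform and independent of $\zeta$. In the planted case, $\chi=6\sqrt k\,u'\zeta+e \bmod 2\pi$. Here $e\sim\mathcal N(0,1)$ is independent noise, and $u$ is a uniformly random unit vector common to all copies. No randomized algorithm running in time polynomial in $k$ identifies each case with probability at least $2/3$ for all large $k$.}\\

This is the continuous learning with errors problem, rescaled to standard normal inputs. \cite{BRST} prove the following. Suppose that the frequency parameter is at least $2\sqrt k$, that the noise parameter lies in $(0,1)$, and that their ratio is polynomially bounded. Then an efficient algorithm for the problem yields efficient quantum algorithms for the worst-case lattice problems GapSVP and SIVP, with polynomial approximation factors. In their normalization our parameters are $6\sqrt{k/(2\pi)}$ and $1/\sqrt{2\pi}$, so the result applies. Hypothesis L thus follows from a standard assumption of lattice-based cryptography. As is customary for this problem, we ignore the rounding of real numbers to polynomially many bits.

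\begin{theorem}\label{thm:comp}\textbf{(Computational Lower Bound).}
Assume Hypothesis L. Let $N=\lceil n^\gamma\rceil$ with $0<\gamma\le1$, and let $\epsilon>0$. No randomized polynomial-time estimator $\widehat V$ satisfies, for all large $n$,
\[
\inf_{P\in\mP}\Pp\big\{|\widehat V-V(\mu_0)|\le n^{-\epsilon}(N/n)^{1+\beta/2}\big\}\ge0.9.
\]
\end{theorem}

Call a random set in $\mI\times\RR_+$ \emph{tractable} if the infimum of $\sigma$ over its points with $\mu$ in a given interval can be computed in polynomial time. The region $\mR_Q$, with $\widehat c$ obtained by simulation, is tractable.

\begin{corollary}\label{cor}\textbf{(Critical Numbers of Assets).}
Let $N=\lceil n^\gamma\rceil$ with $0<\gamma\le1$. A region satisfying (\ref{goal}) uniformly over $\mP$ exists if $\gamma<\gamma_S$, and does not exist if $\gamma>\gamma_S$. A tractable one exists if $\gamma<\gamma_Q$. Under Hypothesis L, no tractable one exists if $\gamma>\gamma_Q$.
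\end{corollary}

\section{Conclusion}
Requiring the SDF to be nonnegative changes what can be learned about the HJ set from a large cross-section. For the unrestricted set, fast root-$n$ inference extends to nearly as many assets as observations. For the no-arbitrage set, root-$n$ inference stops at a strictly smaller power of $n$. Under Hypothesis L, fast inference stops at a smaller power still. In that case a second-order correction is essentially the best feasible procedure, and going beyond it requires more assumptions on returns.

The results have limits. They assume independent, sub-Gaussian returns, and the surrogate estimator uses $K$ and $\beta$. The powers of $\log n$ in the upper and lower bounds do not match, so the critical exponents themselves are left open. The surrogate estimator establishes what the data contain, and is not meant for use in practice.

\appendix
\section{Proofs}

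Throughout, $n$ is large. ``With high probability'' means with probability at least $1-Cn^{-10}$. For matrices, $\|\cdot\|$ is the operator norm. For matrices and tensors, $\|\cdot\|_F$ is the Frobenius norm. The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$.

\subsection{Preliminary Lemmas}
We work under the assumptions of Theorem \ref{thm:upper}. They imply
\begin{equation}\label{sizes}
n^{-1/2}\le r\le L^{-4},\qquad dL/m\le2r^2L^{-3},\qquad(b/r)^4=r^{2-\beta}\le r.
\end{equation}

\begin{lemma}\label{lem:dev}
Suppose $\|u'X\|_{\psi_2}\le C$ for unit vectors $u$. Let functions $f_a$ be indexed by a subset of a ball of radius $C$ in $\RR^{2d}$, with $|f_a-f_{a^*}|\le C\|X\|^2\|a-a^*\|$. Suppose that $\|f_a\|_{\psi_1}\le B\le C$ and $\Ep f_a^2\le s^2$, where $s\ge n^{-2}$. Then, with high probability,
\[
\sup_a|(\Pm-P)f_a|\le CL^{-3/2}(sr+Br^2).
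\]
\end{lemma}

\textsc{Proof.} Split $|f_a|$ at a large multiple of $BL$, and use the Cauchy-Schwarz inequality above that level. For $j\ge3$ this gives
\[
\Ep|f_a|^j\le s^2(CBL)^{j-2}+j!(CB)^jn^{-10}\le j!\,s^2(C'BL)^{j-2}.
\]
The index set has an $n^{-20}$-net with at most $e^{CdL}$ points. By Bernstein's inequality and a union bound, the deviation on the net is at most $C(s\sqrt{dL/m}+BL\cdot dL/m)$ with high probability. By Markov's inequality, the discretization error $Cn^{-20}(\Pm+P)\|X\|^2$ is at most $n^{-7}$ with high probability. Now use (\ref{sizes}). \qed

\medskip
Apply the lemma to $(u'G^{-1/2}X)^2$. It shows that, with high probability, $I/2\preceq G\preceq2I$ after the change of coordinates in Step 1. We condition on this event. Then $\Ep\exp\{(u'X)^2/(2K)\}\le2$ for unit $u$. Also, A.2 gives $w_\mu'Gw_\mu\le KV(\mu)$, so $\|w_\mu\|\le C$.

\begin{lemma}\label{lem:pilot}
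There is $c_1>0$ such that
\begin{equation}\label{curv}
\Ep[XX'1\{w'X>0\}]\succeq2c_0I\quad\text{whenever }\|w-w_\mu\|\le c_1.
\end{equation}
The map $\mu\mapsto w_\mu$ is $C$-Lipschitz. With high probability, $\|w_0-w_\mu\|\le r$ and $\|\theta\|\le2r$.
\end{lemma}

\textsc{Proof.} By A.2, $\Ep[XX'1\{M_\mu\ge1/K\}]\succeq4c_0I$. The event $\{M_\mu\ge1/K,\ w'X\le0\}$ has probability at most $2K^2\|w-w_\mu\|^2$. Fourth moments are bounded, so the Cauchy-Schwarz inequality gives (\ref{curv}).

Let $g(w)=\Ep[X(w'X)_+]$, so that $\nabla\Psi=2(q-g)$ and $g(w_\mu)=q(\mu)$. Integrating along a segment yields
\begin{equation}\label{mono}
h'\{g(w_\mu+h)-g(w_\mu)\}\ge2c_0\|h\|\min(\|h\|,c_1).
\end{equation}
The map $q$ is affine, and $\|q(\mu)\|=\|\Ep[M_\mu X]\|\le C$ on $\mI$. Hence $q$ is $C$-Lipschitz, and by (\ref{mono}) so is $w_\mu$.

Apply Lemma \ref{lem:dev} to $(u'X)(w'X)_+$. It shows that the sample analog of $g$ is within $CrL^{-3/2}$ of $g$ on $\{\|w-w_\mu\|\le r\}$. By (\ref{mono}), the gradient of the concave sample criterion points strictly inward on the boundary of this ball. So maximizers exist and all lie in the ball. Finally, $\theta=g(w_\mu)-g(w_0)$ and $g$ is $2$-Lipschitz. \qed

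\medskip
From here on we also condition on a pilot with these properties.

\begin{lemma}\label{lem:fit}
We have $\sup_{h\in\mB}|\Ep\kappa_h|\le C(r\sqrt L)^{2+\beta}$. With high probability, $\|\widehat H-H\|\le r/2$, a pair satisfying (\ref{fit}) exists, and the selected pair obeys
\begin{equation}\label{good}
\|\tH-H\|\le2r,\qquad\sup_{h\in\mB}|\tF(h)-h'\tH h-\Ep\kappa_h|\le2\varepsilon.
\end{equation}
\end{lemma}

\textsc{Proof.} Fix $h\in\mB$ and let $t=Cr\sqrt L$ with $C$ large. The event $E=\{|h'X|\le t,\ |U-w_\mu'X|\le t\}$ has probability at least $1-n^{-20}$. We always have $|\kappa_h|\le(h'X)^21\{|U|\le|h'X|\}$. On $E$ this is at most $t^21\{|w_\mu'X|\le2t\}$. By A.3,
\[
\Ep|\kappa_h|\le Ct^{2+\beta},\qquad\Ep\kappa_h^2\le Ct^{4+\beta},\qquad\|\kappa_h\|_{\psi_1}\le Cr^2.
\]
This proves the first claim. Since $\|\nabla_h\kappa_h\|\le2|h'X|\,\|X\|$, Lemma \ref{lem:dev} applies to $\kappa_h$. It also applies to $(u'X)^21\{U>0\}$. With high probability, therefore,
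\begin{equation}\label{emp}
\sup_{h\in\mB}|(\Pm-P)\kappa_h|\le Cr^{3+\beta/2}=o(\varepsilon),\qquad\|\widehat H-H\|=o(r).
\end{equation}
Any pair satisfying (\ref{fit}) then satisfies (\ref{good}).

For existence, we first check that $(P,H)$ satisfies (\ref{fit}) with slack. The exponential moment is at most $2$. By (\ref{ell}) and (\ref{curv}), $2c_0I\preceq\nabla^2F_P\preceq4I$ on $\mB$. Since $|\ell'(u)-2u_+|\le Cb$, we have $\|\nabla F_P(0)\|\le Cb=o(r)$.

For the last constraint, put $\Delta(u)=\ell(u)-u_+^2$. Then
\[
F_P(h)-h'Hh-\Ep\kappa_h=\Ep[\Delta(U+h'X)-\Delta(U)].
\]
By symmetry of $\xi$, the function $\Delta(u)$ equals $\Ep(b\xi-|u|)_+^2$ for $u\le0$, and $b^2\Ep\xi^2-\Ep(b\xi-|u|)_+^2$ for $u>0$. Thus $|\Delta|\le Cb^2$, and $\Ep(b\xi-|u|)_+^2\le Cb^6/u^4$. On $E\cap\{|w_\mu'X|>3t\}$, the two arguments of $\Delta$ have the same sign and modulus at least $t$. The integrand is then at most $Cb^6/r^4\le Cb^2r$ in absolute value. The complement of this event has probability at most $Ct^\beta$. So the expectation is bounded by $Cb^2t^\beta\le C\sqrt L\,r^{3+\beta/2}=o(\varepsilon)$. Together with (\ref{emp}), this gives all of (\ref{fit}) with slack.

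Now replace $X$ by $X1\{\|X\|\le\Lambda\}$ with $\Lambda$ large. Then approximate this bounded law by one with finitely many rational atoms and rational weights, and approximate $H$ by a rational symmetric matrix. The integrands in (\ref{fit}) are continuous, and $u$ and $h$ range over compact sets. Hence sufficiently fine approximations still satisfy (\ref{fit}). \qed

\medskip
A Poisson count exceeds $2m$ with probability at most $e^{-m/3}$. We may therefore analyze Step 3 as if blocks were unlimited. The next lemma is a form of the Fock space isometry for Poisson functionals \citep{LP}. We include a direct proof.

\begin{lemma}\label{lem:poisson}
Let $\Ep Y_i=h$ and $S=\Ep[Y_iY_i']$. Let $\phi$ be given by an everywhere convergent power series, with $\|D^j\phi(0)\|_F\le\Lambda^{j+1}$ for some $\Lambda<\infty$ and all $j$. Then
\begin{align*}
\Ep\{\mU\phi-\phi(h)\}^2&\le\sum_{j\ge1}\frac{\|S\|^j}{j!\,m^j}\|D^j\phi(h)\|_F^2,\\
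\Ep\{\mU\phi-\phi(h)-\nabla\phi(h)'(y-h)\}^2&\le\sum_{j\ge2}\frac{\|S\|^j}{j!\,m^j}\|D^j\phi(h)\|_F^2.
\end{align*}
Moreover, $\Ep y=h$ and $\operatorname{Cov}(y)=S/m$.
\end{lemma}

\textsc{Proof.} For $\phi(x)=e^{u'x}$ we have $\mU\phi=\prod_{i\le\nu}(1+u'Y_i/m)$. Take also $\psi(x)=e^{v'x}$. The Poisson generating function gives $\Ep[\mU\phi\,\mU\psi]=\exp\{(u+v)'h+u'Sv/m\}$, that is,
\begin{equation}\label{iso}
\Ep[\mU\phi\,\mU\psi]=\sum_{j\ge0}\frac1{j!\,m^j}\big\langle D^j\phi(h),S^{\otimes j}D^j\psi(h)\big\rangle.
\end{equation}
The power series in $(u,v)$ are locally dominated by the integrable variable $\prod_{i\le\nu}(1+\|Y_i\|_1/m)^2$. Comparing coefficients therefore proves (\ref{iso}) for all polynomials $\phi$ and $\psi$.

For general $\phi$, let $\phi_J$ be its Taylor polynomial of degree $J$ at zero. Then $\mU\phi_J=\mU\phi$ once $J\ge\nu$. Also $\|D^j\phi_J(h)\|_F\le\Lambda^{j+1}e^{\Lambda\|h\|}$ for all $J$. Use Fatou's lemma on the left of (\ref{iso}) and dominated convergence on the right. This gives
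\[
\Ep(\mU\phi)^2\le\sum_{j\ge0}\frac{\|S\|^j}{j!\,m^j}\|D^j\phi(h)\|_F^2.
\]
Apply this to $\phi$ minus its Taylor polynomial at $h$ of degree zero or one, and note that $\mU$ evaluates an affine function at $y$. The last claim is the usual formula for compound Poisson sums. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Condition on the events of Lemmas \ref{lem:pilot} and \ref{lem:fit}. Parts 1 to 4 concern $\widehat V_S$.

\medskip\textsc{Part 1.} (\textit{Reduction to the surrogate.})
Define
\[
\widetilde Q(h)=2h'\theta-\tF(h),\qquad Q(h)=\widetilde Q(h)-h'(H-\tH)h.
\]
By (\ref{expand}) and (\ref{good}), $|\Psi(w_0+h)-\Psi(w_0)-Q(h)|\le2\varepsilon$ on $\mB$. This ball contains $w_\mu-w_0$, so $|V(\mu)-\Psi(w_0)-\max_\mB Q|\le2\varepsilon$. On $\mB$ we have $\nabla^2Q\preceq-c_0I/2$. Hence $\max_\mB Q-Q(h)\le\|\nabla Q(h)\|^2/c_0$ for $h\in\mB$. Also $\|\nabla Q-\nabla\widetilde Q\|\le Cr^2$ on $\mB$, and $r^4\le\varepsilon$. It follows that
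\begin{equation}\label{reduce}
|V(\mu)-\Psi(w_0)-Q(h)|\le C\varepsilon+C\|\nabla\widetilde Q(h)\|^2,\qquad h\in\mB.
\end{equation}

\medskip\textsc{Part 2.} (\textit{Error of one step.})
Let $X$ and $X^*$ be independent draws from $\tP$. For $j\ge2$, the first constraint in (\ref{fit}) gives
\[
\widetilde\Ep|X'X^*|^j\le(C\sqrt j)^j\,\widetilde\Ep\|X\|^j\le(Cj\sqrt d)^j.
\]
Now $D^j\tF(h)=\widetilde\Ep[\ell^{(j)}(U+h'X)X^{\otimes j}]$ and $\langle X^{\otimes j},(X^*)^{\otimes j}\rangle=(X'X^*)^j$. So (\ref{ell}) implies the key bound
\begin{equation}\label{key}
\|D^j\tF(h)\|_F^2\le b^4\big(Cj\sqrt d/b^2\big)^j,\qquad j\ge2.
\end{equation}
Put $\lambda=\sqrt d/(b^2m)$. Since $b^2\ge r^3$ and $\bar d\ge\sqrt n$,
\begin{equation}\label{lambda}
\lambda\le CL^{-8},\qquad b^4m\lambda^3=\frac{d^{3/2}}{b^2m^2}\le CL^{-4}n^{-1/2}.
\end{equation}

Clipping ensures $\|A_{t+1}\|\le(1-c_0/5)\|A_t\|+2/5$, so $\|A_t\|\le2/c_0$ for all $t$. Condition on the past at step $t$, and suppose that $h=h_t\in\mB$. Then
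\[
S=A_t\operatorname{Cov}(XU_+)A_t'+hh'\preceq CI.
\]
Because $\tP$ has finite support, (\ref{ell}) shows that Lemma \ref{lem:poisson} applies to $\tF$ and its partial derivatives. Sum its bounds over coordinates, and use (\ref{key}) and $(j+2)^{j+2}\le C^jj!$ for $j\ge1$. This gives
\begin{align*}
\Ep\|\widehat g-\nabla\tF(h)-\nabla^2\tF(h)(y-h)\|^2&\le b^4m\sum_{j\ge2}(C\lambda)^{j+1}\le Cb^4m\lambda^3,\\
\Ep\|\widehat J-\nabla^2\tF(h)\|_F^2&\le b^4m^2\sum_{j\ge1}(C\lambda)^{j+2}\le Cb^4m^2\lambda^3.
\end{align*}
The second line also uses that clipping is the Frobenius projection onto a convex set containing $\nabla^2\tF(h)$.

The gradient error in (\ref{ascent}) is
\begin{align*}
e_t&=\widehat g+\widehat J(h-y)-\nabla\tF(h)\\
&=\{\widehat g-\nabla\tF(h)-\nabla^2\tF(h)(y-h)\}+\{\nabla^2\tF(h)-\widehat J\}(y-h).
\end{align*}
The matrix $\widehat J$ is independent of $y$, and $\operatorname{Cov}(y)\preceq CI/m$. By (\ref{lambda}), we conclude that
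\begin{equation}\label{step}
\Ep[\|e_t\|^2\mid\text{past}]\le CL^{-4}n^{-1/2}\quad\text{on }\{h_t\in\mB\}.
\end{equation}

\medskip\textsc{Part 3.} (\textit{Convergence of the ascent.})
We have $\|\nabla\widetilde Q(0)\|\le5r$. By strong concavity, $\widetilde Q$ has a stationary point $\widetilde h$ with $\|\widetilde h\|\le5r/c_0$. On $\mB$, the map $h\mapsto h+\nabla\widetilde Q(h)/5$ is a contraction with factor $1-c_0/5$, and it fixes $\widetilde h$.

Let $\bar e^2=C_1L^{-3}n^{-1/2}$, with $C_1$ a large constant. Note that $\bar e=o(r)$, because $r^2\ge L^8n^{-1/2}$. As long as all earlier errors have norm at most $\bar e$, induction gives
\[
\|h_t-\widetilde h\|\le(1-c_0/5)^t\|\widetilde h\|+\bar e/c_0,
\]
and in particular $h_t\in\mB$. Apply Markov's inequality and (\ref{step}) at the first step whose error exceeds $\bar e$. Since $T\le CL$, such a step occurs with probability at most $1/20$ when $C_1$ is large. Otherwise $h_T\in\mB$ and $\|\nabla\widetilde Q(h_T)\|\le C(n^{-1}+\bar e)$. In that case (\ref{reduce}) gives
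\[
|V(\mu)-\Psi(w_0)-Q(h_T)|\le C\varepsilon+CL^{-3}n^{-1/2}.
\]

\medskip\textsc{Part 4.} (\textit{Estimating the value.})
Condition on $(A_T,a_T)$ with $h_T\in\mB$. We use an elementary fact. Let $z_1,z_2$ be independent vectors with means of norm at most $Cr$ and covariances at most $CI/m$. Then for a fixed matrix $B$ with $\|B\|\le C$,
\begin{equation}\label{bilinear}
\Var(z_1'Bz_2)\le C(r^2/m+d/m^2)\le Cr^2/m.
\end{equation}
This covers $y_1'\widehat\theta_3$ and $y_1'(H-\tH)y_2$, whose means are $h_T'\theta$ and $h_T'(H-\tH)h_T$. Bounded fourth moments give
\[
\Ep\{y_1'(\widehat H_1-H)y_2\}^2\le C\,\Ep\|y_1\|^2\,\Ep\|y_2\|^2/m\le Cr^4/m.
\]
Since $\|\nabla\tF(h_T)\|\le Cr$, Lemma \ref{lem:poisson} and (\ref{key}) give
\[
\Ep\{\mU\tF-\tF(h_T)\}^2\le Cr^2/m+Cb^4\lambda^2=Cr^2/m+Cd/m^2\le Cr^2/m.
\]
By (\ref{sizes}), $r/\sqrt m\le CL^{-2}n^{-1/2}$. Chebyshev's inequality and Part 3 now show that, with probability at least $0.9$,
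\begin{equation}\label{Qhat}
|\widehat Q-\{V(\mu)-\Psi(w_0)\}|\le C\varepsilon+CL^{-2}n^{-1/2}.
\end{equation}

\medskip\textsc{Part 5.} (\textit{The quadratic estimator.})
By (\ref{curv}), $H\succeq2c_0I$, so $H^{-1}\theta\in\mB$. By (\ref{expand}) and Lemma \ref{lem:fit},
\[
|V(\mu)-\Psi(w_0)-\theta'H^{-1}\theta|\le C(r\sqrt L)^{2+\beta},\qquad|\theta'(H^{-1}-\widehat H^{-1})\theta|\le Cr^3.
\]
In view of (\ref{bilinear}), the bound (\ref{Qhat}) holds for this estimator with $(r\sqrt L)^{2+\beta}$ in place of $\varepsilon$.

\medskip\textsc{Part 6.} (\textit{Conclusion.})
The $\widehat Q_j$ are conditionally independent. By Hoeffding's inequality, their median satisfies the same bound with high probability. The first two terms of (\ref{form}) equal
\[
\Psi(w_0)-(\Pn-P)M_\mu^2-(\Pn-P)(U_+^2-M_\mu^2).
\]
Since $\|U_+^2-M_\mu^2\|_{\psi_1}\le Cr$, Bernstein's inequality bounds the last term by $Cr\sqrt{L/n}\le CL^{-2}n^{-1/2}$ with high probability. Finally, $\varepsilon\le CL^{15}\{(N/n)^{3/2+\beta/4}+n^{-3/4}\}$ for $\widehat V_S$, and $(r\sqrt L)^{2+\beta}\le CL^{15}(N/n)^{1+\beta/2}$ for $\widehat V_Q$. \qed

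\subsection{Proof of Theorem \ref{thm:region}}
We use three published facts about a centered Gaussian vector $Z\in\RR^n$ with unit variances.
\begin{itemize}
\item[(i)] Take the normalized sum of $n'$ i.i.d.\ centered vectors with the covariance of $Z$ and coordinates bounded in $\psi_1$. Its maximum is within $C(L^7/n')^{1/6}$ of $\max_jZ_j$ in Kolmogorov distance \citep[Proposition 2.1]{CCK17}.
\item[(ii)] The variable $\max_jZ_j$ falls in an interval of length $t$ with probability at most $Ct\sqrt L$ \citep[Lemma A.1]{CCK17}.
\item[(iii)] Changing each correlation by at most $\delta$ changes the law of $\max_jZ_j$ by at most $C\delta^{1/3}\{1\vee\log(n/\delta)\}^{2/3}$ in Kolmogorov distance \citep[Lemma 3.1]{CCK13}.
\end{itemize}

All stochastic orders below are uniform over $\mP$. Let $s_j^2=\Var(M_{\mu_j}^2)\in[1/K,C]$ and $\mathbb Z_j=-\sqrt{n'}(\Pn-P)M_{\mu_j}^2/s_j$. Let $Z$ be Gaussian with the same covariance as $\mathbb Z$.

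By Lemma \ref{lem:pilot}, $\mu\mapsto M_\mu^2$ is $C$-Lipschitz in mean square. So $V$ is $C$-Lipschitz, and successive coordinates of $\mathbb Z$, or of $Z$, differ by at most $C/n$ in mean absolute value. Summing these increments gives $\Ep\max_j|\mathbb Z_j|+\Ep\max_j|Z_j|\le C$.

By a union bound, with probability tending to one all pilots are within $r$ of their targets. Replacing $M_{\mu_j}^2$ by $(w_{0j}'X)_+^2$ then changes population covariances by at most $Cr$. These variables have bounded moments of every order. Rosenthal's inequality and a union bound show that their sample covariances have maximal error $O_p(n^{-1/3})$. Thus all standard deviations and correlations are estimated with error $O_p(L^{-4})$. By (iii), the distribution function of $\max_jZ_j$, evaluated at $\widehat c$, tends to $1-\alpha$ in probability. In particular $\widehat c=O_p(1)$.

Under the stated restriction on $\gamma$, the remainder in Theorem \ref{thm:upper} is $O(L^{-2}n^{-1/2})$. A union bound over the grid gives
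\[
\max_j\big|\sqrt{n'}\{\widehat V(\mu_j)-V(\mu_j)\}/\widehat s_j-\mathbb Z_j\big|=O_p(L^{-2}).
\]
The inclusion $\Theta_0\subseteq\mR$ holds exactly when $\widehat V(\mu_j)-\widehat c\,\widehat s_j/\sqrt{n'}\le V(\mu)$ for all $\mu$, with $j=j(\mu)$. Since $|V(\mu)-V(\mu_j)|\le C/n$, this event has the form $\{\max_j\mathbb Z_j\le\widehat c+O_p(L^{-2})\}$. By (i) and (ii), its probability tends to $1-\alpha$.

For the rate, let $\sigma(\mu)=\{V(\mu)-\mu^2\}^{1/2}$. The Cauchy-Schwarz inequality gives $1/K\le\Ep(M_\mu^2-\mu^2)^2\le C\sigma(\mu)$. So $\sigma(\mu)$ is bounded away from zero and is $C$-Lipschitz. The lower boundaries of $\mR$ and $\Theta_0$ therefore differ by $O_p(n^{-1/2})$, uniformly in $\mu$. This bounds their Hausdorff distance. \qed

\subsection{A Family of Hard Markets}
Let $u_1=1/(4\bar\mu)$ and $u_2=2/\underline\mu$. Let $W$ take these two values, with probabilities chosen so that $\Ep W^2/\Ep W=1/\mu_0$. The size-biased law of $W$ has mean $1/\mu_0\le u_2/2$, so it puts mass at least $1/2$ on $u_1$. Hence $\Ep W\le2u_1$.

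For $\mu\in\mI$, let $M^\circ_\mu=a^\circ_0+a^\circ_1W$ solve $\Ep M^\circ_\mu=\mu$ and $\Ep[M^\circ_\mu W]=1$. Its two values are positive, because $u_1<1/\mu<u_2$. They are distinct, because $\mu\Ep W\le1/2$. Both properties hold uniformly on $\mI$. At $\mu=\mu_0$ we have $a_0^\circ=0$.

Let $2\le N\le n$, $\omega\ge2\sqrt L$ and $\rho\in[0,1]$, and put
\[
\tau=\omega^{-2}\sqrt{N/n},\qquad\eta=\omega^{-2}\tau^\beta.
\]
Write $\varphi$ for the standard normal density in any dimension. For a unit vector $v\in\RR^{N-1}$, define a law $P_{v,\rho}$ with two regimes.
\begin{itemize}
\item In the \emph{ordinary regime}, which has probability $1-\eta$, let $R_1=W$ and, independently, $Z\sim\mathcal N(-\tau v,I)$.
\item In the \emph{default regime}, which has probability $\eta$, let $R_1=0$ and let $Z$ have density $\varphi(x)\{1+\rho\sin(\omega v'x)\}$.
\end{itemize}
The other returns are $R_{j+1}=R_1+Z_j$. By rotation invariance, the value of $V(\mu_0)$ under $P_{v,\rho}$ does not depend on $v$. Call it $V_\rho$.

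\begin{lemma}\label{lem:hard}
If $K$ exceeds a constant depending on $\mI$, and $n$ is large, then every $P_{v,\rho}$ belongs to $\mP$, and $V_\rho-V_0\ge c\rho\,\tau^{2+\beta}\omega^{-5}$.
\end{lemma}

\textsc{Proof.} In this proof, constants depend only on $\mI$. Use the basis $X=(1,R_1,Z')'$, whose prices are $q=(\mu,1,0')'$, and write $z=v'Z$. In this basis $cI\preceq G\preceq CI$, and A.1 holds.

Define $\bar w$ by $\bar w'X=(a_0^\circ+a_1^\circ R_1)/(1-\eta)+\tau\mu z$. Since $M_\mu^\circ\ge c$ and $\tau\to0$, the argument for (\ref{curv}), applied within the ordinary regime, gives $\Ep[XX'1\{w'X\ge c\}]\succeq cI$ on a ball of fixed radius around $\bar w$.

Next we evaluate $g(\bar w)=\Ep[X(\bar w'X)_+]$. In the ordinary regime, dropping the positive part causes an error $O(e^{-c/\tau^2})$. Up to this error, that regime contributes
\[
\big(\mu+O(\tau^2),\ \ 1+O(\tau^2),\ \ \{-\tau\mu+(1-\eta)\tau\mu(1+\tau^2)\}v'\big)'.
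\]
The default regime contributes a vector of norm $O(\eta|a_0^\circ|+\eta\tau)$. Inequality (\ref{mono}), centered at $\bar w$, now shows that $\Psi$ has a unique maximizer and that
\begin{equation}\label{locate}
\|w_\mu-\bar w\|\le C\|q-g(\bar w)\|\le C(\tau^2+\eta\tau+\eta|a_0^\circ|)=o(1).
\end{equation}
So in the ordinary regime $M_\mu-M_\mu^\circ\to0$ in fourth mean. This gives all parts of A.2.

The component of $Z$ orthogonal to $v$ is centered, has price zero, and is independent of $(R_1,z)$. By Jensen's inequality and uniqueness, $w_\mu'X=a_0+a_1R_1+sz$ for some scalars $a_0,a_1,s$. The pricing condition $\Ep[M_\mu z]=0$ implies
\[
|s|\,\Ep z^2\ge\big|\Ep[(a_0+a_1R_1)_+z]\big|\ge c\tau-C\omega e^{-\omega^2/2}\ge c\tau/2.
\]
The last step uses $\omega^3e^{-\omega^2/2}\le C/n$. Thus $|s|\ge c\tau$.

In the ordinary regime, given $R_1$, the payoff $w_\mu'X$ is normal with mean at least $c$. Its density near zero is therefore bounded. The default regime contributes at most $\eta\min(1,2t/|s|)\le Ct^\beta$ to $\Pp(|w_\mu'X|\le t)$. This proves A.3.

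For the gap, take $\mu=\mu_0$ and let $(a_0,a_1,s)$ be optimal for $\rho=0$. By (\ref{locate}) with $a_0^\circ=0$, we have $s=\tau\mu_0\{1+o(1)\}$ and $z_0:=-a_0/s=O(\tau+\eta)=O(\omega^{-2})$. Evaluating the criterion of $P_{v,\rho}$ at the same portfolio gives
\[
V_\rho-V_0\ge-\eta\rho s^2\int_{z_0}^\infty(z-z_0)^2\varphi(z)\sin(\omega z)\,dz.
\]
Four integrations by parts show that the integral equals $-2\varphi(z_0)\cos(\omega z_0)\omega^{-3}+O(\omega^{-4})$. Since $\omega z_0\to0$, the gap is at least $c\eta\rho\tau^2\omega^{-3}$. \qed

\begin{lemma}\label{lem:post}
Let $v$ be uniform on the unit sphere. Given $v$, let $\mathcal D=(Z_1,\dots,Z_n)$ be i.i.d.\ $\mathcal N(-\tau v,I)$, with average $\bar Z$. The posterior density of $v$ depends on $v$ only through $\bar Z'v$. If a random unit vector $v^*$ is conditionally independent of $v$ given $\mathcal D$, then $\Pp(|v'v^*|>1/2)\le e^{-N/10}$ for large $n$ and $N$.
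\end{lemma}

\textsc{Proof.} Relative to the uniform law, the posterior density is proportional to $\exp(-n\tau\bar Z'v)$. It is therefore at most $\exp(2n\tau\|\bar Z\|)$. Write $\bar Z=-\tau v+\zeta/\sqrt n$, with $\zeta$ standard normal. Then $2n\tau\|\bar Z\|\le(3N+\|\zeta\|^2)/\omega^2$, so the bound on the density has expectation at most $e^{CN/\omega^2}$. For fixed $v^*$, the set $\{|v'v^*|>1/2\}$ has uniform measure at most $2e^{-(N-1)/8}$. Multiplying the two bounds proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
We use the following standard observation. Suppose that the target is constant under each of two priors, and that the two laws of the sample are within $1/2$ in total variation. Then under one of the priors, any estimator errs by at least half the gap with probability at least $1/4$. It suffices to treat each of the two terms in the rate.

\medskip\textsc{Part 1.} (\textit{The parametric term.})
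Take $R_1=W$ and an independent $Z\sim\mathcal N(0,I)$. This law lies in $\mP$, with $M_\mu=M^\circ_\mu$. Let $p=\Pp(W=u_1)$. Then $V(\mu_0)=\pi_1^2/p+\pi_2^2/(1-p)$, where the state prices $\pi_1,\pi_2$ do not depend on $p$. The derivative in $p$ is the difference between the two values of $(M^\circ_{\mu_0})^2$, which is nonzero. Move $p$ by a small multiple of $n^{-1/2}$. The law stays in $\mP$, the laws of the sample stay within $1/2$ in total variation, and $V(\mu_0)$ moves by at least $cn^{-1/2}$.

\medskip\textsc{Part 2.} (\textit{The high-dimensional term.})
We may assume $N\ge\sqrt n$, since otherwise the parametric term dominates. Take $\omega=2\sqrt L$ and $\rho=\tau^{1-\beta/2}$. By Lemma \ref{lem:hard},
\[
V_\rho-V_0\ge c\tau^{3+\beta/2}\omega^{-5}\ge cL^{-6}(N/n)^{3/2+\beta/4}.
\]
We compare the mixtures of $P_{v,\rho}^{\otimes n}$ and of $P_{v,0}^{\otimes n}$ over uniform $v$.

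Both samples can be generated, by the same rule, from a larger data set with two parts. The first part is $\mathcal D$ from Lemma \ref{lem:post}. The second part consists of $n$ copies of $(R_1,Z1\{R_1=0\})$, independent of $\mathcal D$ given $v$. The law of $\mathcal D$ is the same in both mixtures. When $\rho=0$, the second part is independent of $(v,\mathcal D)$. Given $v$, each of its observations has likelihood ratio $1+\rho\sin(\omega v'Z)1\{R_1=0\}$.

For standard normal $Z$, we have $\Ep[\sin(\omega v'Z)\sin(\omega v^{*\prime}Z)]=e^{-\omega^2}\sinh(\omega^2v'v^*)$. Let $v$ and $v^*$ be independent posterior draws given $\mathcal D$. The chi-square divergence between the two laws of the larger data set is then
\[
\Ep\big\{1+\eta\rho^2e^{-\omega^2}\sinh(\omega^2v'v^*)\big\}^n-1.
\]
Split according to whether $|v'v^*|\le1/2$. By Lemma \ref{lem:post}, the divergence is at most
\[
(1+e^{-\omega^2/2})^n-1+\exp(n\eta\rho^2-N/10).
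\]
This tends to zero, because $e^{-\omega^2/2}=n^{-2}$ and $n\eta\rho^2=N\omega^{-6}$. Hence the total variation distance also tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:comp}}
Suppose that such an estimator exists. Given $k$, set $\omega=12\sqrt k$ and $n=k^p$, where $p$ is a fixed integer greater than $\max(2/\gamma,6/\epsilon)$. For large $k$ we then have $N-1\ge k+2$ and $\omega\ge2\sqrt L$. Let $\rho=e^{-1/2}$ and $\delta_n=n^{-\epsilon}(N/n)^{1+\beta/2}$. Lemma \ref{lem:hard} gives, for large $k$,
\begin{equation}\label{gap}
V_\rho-V_0\ge c\,\omega^{-11}(N/n)^{1+\beta/2}>4\delta_n.
\end{equation}
We turn samples $(\zeta_i,\chi_i)_{i\le n}$ from Hypothesis L into returns. The difficulty is that the mean in the ordinary regime must point along a direction that we do not know. We therefore generate the ordinary data first, and then rotate the hidden direction into their posterior.

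\medskip\textsc{Part 1.} (\textit{The transformation.})
Draw a uniform unit vector $v^\circ$, and generate $\mathcal D$ from it as in Lemma \ref{lem:post}. Put $\bar v=\bar Z/\|\bar Z\|$ and $t=\bar v'v^\circ$. If $|t|>1/2$, stop and answer arbitrarily. By Lemma \ref{lem:post}, this has probability $o(1)$.

Otherwise, extend each $\zeta_i$ to $\bar\zeta_i\in\RR^{N-1}$ with independent standard normal coordinates. Put
\[
\bar\chi_i=\chi_i+\omega\big(t\,\bar\zeta_{i,k+1}+\sqrt{3/4-t^2}\;\bar\zeta_{i,k+2}\big).
\]
Draw conditionally independent signs $\varsigma_i\in\{-1,1\}$ with means $\sin\bar\chi_i$. Draw $O$ uniformly among the orthogonal matrices whose $(k+1)$th column is $\bar v$, and set $Z_i^*=\varsigma_iO\bar\zeta_i$. Finally, draw the regimes and the values of $R_1$ independently. For observation $i$, use $Z_i$ from $\mathcal D$ in the ordinary regime and $Z_i^*$ in the default regime. All of this takes polynomial time.

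\medskip\textsc{Part 2.} (\textit{Law of the output.})
In the null case the signs are independent of the $\bar\zeta_i$. So the $Z_i^*$ are standard normal and independent of $\mathcal D$. Up to the stopping event, the output is a sample from $P_{v^\circ,0}$.

In the planted case, define the unit vector
\[
v=O\big(u'/2,\ t,\ \sqrt{3/4-t^2},\ 0,\dots,0\big)'.
\]
Then $\bar\chi_i=\omega v'O\bar\zeta_i+e_i$ modulo $2\pi$. Condition on $(\mathcal D,t,O,u)$. The vectors $O\bar\zeta_i$ are i.i.d.\ standard normal, and $\Ep[\varsigma_i\mid O\bar\zeta_i=x]=\rho\sin(\omega v'x)$. Because the sine is odd, the $Z_i^*$ are i.i.d.\ with density $\varphi(x)\{1+\rho\sin(\omega v'x)\}$.

Given $(\mathcal D,t)$, the vector $v$ is uniform on the slice $\{x:\|x\|=1,\ \bar v'x=t\}$. By the first claim of Lemma \ref{lem:post}, so is $v^\circ$. Hence $(v,\mathcal D)$ and $(v^\circ,\mathcal D)$ have the same law on the event $\{|t|\le1/2\}$. Up to the stopping event, the output is therefore a sample from $P_{v,\rho}$ with $v$ uniform.

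\medskip\textsc{Part 3.} (\textit{The test.})
Apply $\widehat V$ to the output, and also to a freshly simulated sample from $P_{v^\circ,0}$. Answer ``planted'' if the two estimates differ by more than $2\delta_n$. All the laws involved lie in $\mP$. So with probability at least $0.8-o(1)$, both estimates are within $\delta_n$ of their targets. By (\ref{gap}), the answer is then correct in either case. This contradicts Hypothesis L. \qed

\subsection{Proof of Corollary \ref{cor}}
The existence claims follow from Theorem \ref{thm:region}. Conversely, suppose that $d_H(\Theta_0,\mR)=O_p(n^{-1/2})$ uniformly over $\mP$. Put $t_n=Ln^{-1/2}$ and
\[
\widehat\sigma=\inf\{\sigma:(\mu,\sigma)\in\mR,\ |\mu-\mu_0|\le t_n\}.
\]
The proof of Theorem \ref{thm:region} shows that $\sigma(\mu)$ is bounded and $C$-Lipschitz. That argument concerns only the population, so it holds for every $N$. When $d_H(\Theta_0,\mR)<t_n$, it follows that $|\widehat\sigma-\sigma(\mu_0)|\le Ct_n$. Thus $\mu_0^2+\widehat\sigma^2$ estimates $V(\mu_0)$ within $CLn^{-1/2}$, with probability tending to one uniformly over $\mP$. If $\gamma>\gamma_S$, this contradicts Theorem \ref{thm:lower}. If $\gamma>\gamma_Q$ and $\mR$ is tractable, it contradicts Theorem \ref{thm:comp} for small $\epsilon$. \qed

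\end{document}
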